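# Optimal bias correction of the cross-validation criterion by nonnegative likelihood weights in analytic models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the bias of the cross-validation (CV) criterion for the predictive Kullback–Leibler risk can be made by changing only the weights in the log-likelihood. The weights are nonnegative, may be random, and do not depend on the data. The model has $q\le cn/(\log n)^2$ parameters in a compact set and may be misspecified. Its log-likelihood is assumed to be analytic near a well-separated pseudo-true value and to have sub-exponential increments. We prove that the smallest attainable worst-case bias lies between $e^{-C\kappa}$ and $e^{-c\kappa}$, where $\kappa=\min\{n^{1/3},(n/q)^{1/2}\}$. The upper bound is attained with $n$ fits, and the expected number of them that differ from leave-one-out fits is about $1/2$. For fixed $q$, we also show that the known order $O(n^{-2})$ cannot be improved if every fit keeps an effective sample size of at least $n/2$.

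*AMS subject classification:* primary 62F12; secondary 62C20, 62F07

*Keywords:* Bias correction; Chebyshev polynomial; Cross-validation; Minimax bias; Model misspecification; Weighted log-likelihood function

## 1. Introduction

Suppose that $p\times1$ vectors $y_1,\dots,y_n$ are drawn independently from an unknown density $\varphi$. They are described by a candidate family
$$\mathcal F=\{f(y|\theta);\ \theta\in\Theta\subset\mathbb R^q\},$$
which need not contain $\varphi$. Information criteria estimate the predictive Kullback–Leibler (K–L) risk of the fitted model. In a misspecified regular model of fixed dimension, Akaike's criterion [1] has bias $O(1)$. Takeuchi's criterion [12] and Stone's cross-validation (CV) criterion [10,11] have bias $O(n^{-1})$.

Yanagihara, Tonda and Matsumoto [16] found that the bias of CV falls to $O(n^{-2})$ if the validated observation stays in the likelihood with a weight close to $1/(2n)$. Their corrected CV (CCV) criterion is still a sum of $n$ validated losses, and its weights are the same for every model. The method was extended to general discrepancies in [17], and corrections of multifold CV were studied in [2,4,14]. Yanagihara and Fujisawa [15] reached every fixed polynomial order by a different method, a linear combination of the leave-one-out up to the leave-$k$-out criteria. To our knowledge, it has not been known whether weights alone can go beyond $O(n^{-2})$, or where their limit lies.

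We determine this limit. Consider all criteria obtained from CV by using nonnegative, possibly random, data-independent weights. Take the worst case over the models of Section 2, which have a compact parameter set, a well-separated pseudo-true value, and a locally analytic log-likelihood with sub-exponential increments. For large $n$ and $q\le cn/(\log n)^2$, we prove
$$e^{-C\kappa}\le \inf_{\text{weights}}\ \sup_{\text{models}}|\text{bias}|\le e^{-c\kappa},\qquad \kappa=\min\{n^{1/3},\sqrt{n/q}\}. \tag{1}$$
Thus, in fixed dimension, weights alone remove the bias to all orders, but they cannot make it uniformly exponentially small in $n$.

The price of a higher order is an occasional fit on a small subsample. For fixed $q$ and $K\ge2$, bias $O(n^{-K})$ is attainable with effective sample sizes of at least a constant times $n/K^2$. Bias $o(n^{-K})$ is unattainable if they are all at least $n\sin^2(\pi/2K)$. The case $K=2$ shows that CCV has the best order among weightings that keep half of the sample. This resembles the order barrier for splitting methods with positive coefficients [8].

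The difficulty in the upper bound is that extrapolation in the sample size needs negative coefficients, whereas random weights supply only probabilities. We use the fact that the maximized log-likelihood is an integral of validated losses over fractional sample sizes. This integral has enough positive mass to absorb the negative coefficients.

Section 2 defines the criteria and the models. Section 3 constructs the corrected criterion, and Section 4 proves the lower bounds. Section 5 gives a closed-form rule with bias $O(n^{-3})$.

## 2. Risk and weighted CV criteria

For $d\in[0,\infty)^n\setminus\{0\}$, let $\hat\theta(d)$ maximize $\sum_j d_j\log f(y_j|\theta)$ over $\Theta$. Ties are broken lexicographically. The effective sample size [5] of $d$ is $(\sum_jd_j)^2/\sum_jd_j^2$.

Let $\hat\theta_N$ be the maximum likelihood estimator from $N$ observations, and let $y_0$ be a new observation. Put
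$$R_{\rm KL}(N)=n\,E[-2\log f(y_0|\hat\theta_N)].$$
The usual risk is $R_{\rm KL}=R_{\rm KL}(n)$.

A *weighting rule* is a law for random vectors $d^{(1)},\dots,d^{(n)}\in[0,\infty)^n\setminus\{0\}$, drawn independently of the data. Its criterion and bias are
$$\mathrm{WCV}=-2\sum_{i=1}^n\log f\big(y_i\,|\,\hat\theta(d^{(i)})\big),\qquad B=R_{\rm KL}-E[\mathrm{WCV}], \tag{2}$$
where the expectation is over the data and the weights. If $e_i$ is the $i$th unit vector, CV has $d^{(i)}=\mathbf 1_n-e_i$. CCV has $d^{(i)}=\mathbf 1_n-c_ne_i$ with $c_n=1-1/(2n)+O(n^{-2})$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm. Fix $A\ge1$. Given $\theta_0\in\Theta$, put
$$\ell(y,\theta)=-2\log\frac{f(y|\theta)}{f(y|\theta_0)},\qquad \lambda(\theta)=E\,\ell(y,\theta),$$
$$U=\{\theta\in\mathbb C^q:|\theta-\theta_0|\le 1/A\},\qquad \Omega=\Theta\cup U .$$
Let $\mathcal M(q,A)$ be the class of pairs $(\varphi,\mathcal F)$, with any $p$, that satisfy the following conditions for some $\theta_0$.

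- **(A1)** $\Theta$ is compact, $U\cap\mathbb R^q\subset\Theta\subset\{|\theta-\theta_0|\le A\}$, and $b_0=E[-2\log f(y|\theta_0)]$ is finite.
- **(A2)** For $\varphi$-almost every $y$, $\ell(y,\cdot)$ extends to a continuous function on $\Omega$ that is holomorphic in the interior of $U$.
- **(A3)** $\|\ell(y,\theta_1)-\ell(y,\theta_2)\|_r\le Ar|\theta_1-\theta_2|$ for all $r\ge1$ and $\theta_1,\theta_2\in\Omega$.
- **(A4)** $\lambda(\theta)\ge|\theta-\theta_0|^2/A$ on $\Theta$.

Neither correct specification nor concavity of the log-likelihood is assumed. As an example, take normal linear regression with known variance and with $\Theta$ as in (A1). Suppose that the covariate vector and the residual are sub-Gaussian and that the second moment matrix of the covariates is bounded below. Then (A2)–(A4) hold with $A$ independent of $q$, even if the true regression is nonlinear.

We set $R_{\rm KL}(\infty)=nb_0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $A$ and may change from line to line.

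## 3. Bias correction by weights

### 3.1. Expansion of the validated loss

Let $j\ge0$ be an integer and $t\in[0,1]$, with $s=j+t\ge1$. Let $\hat\theta_{j,t}$ be the fit that gives weight $t$ to $y_0$ and weight one to $y_1,\dots,y_j$. We regard $s$ as a fractional sample size. Define
$$G(j,t)=E\,\ell(y_0,\hat\theta_{j,t}),\qquad \tau_j=G(j-1,1),\qquad G(\infty,0)=0.$$
Then $R_{\rm KL}(N)=n\{b_0+G(N,0)\}$, and $b_0+\tau_j$ is the expected training loss at sample size $j$.

Let $\mathcal B$ be the Banach space of the functions described in (A2), with the supremum norm $\|\cdot\|_\Omega$. The fit $\hat\theta_{j,t}$ minimizes $\lambda+\Delta$ on $\Theta$, where
$$\Delta=\frac1s\Big(tX_0+\sum_{i=1}^jX_i\Big),\qquad X_i=\ell(y_i,\cdot)-\lambda .$$
Throughout this section the model belongs to $\mathcal M(q,A)$.

**Lemma 1.** *For every $r\ge1$,*
$$\big\|\,\|\Delta\|_\Omega\big\|_r\le C\Big\{\sqrt{\frac{q+r}{s}}+\frac{q+r}{s}\Big\}.$$

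**Proof.** Bernstein's inequality [13, Theorem 2.8.2] has the following moment form. If $Z_i$ are independent and centered, with $\|Z_i\|_r\le r$ for all $r\geq 1$, then
$$\Big\|\sum_i w_iZ_i\Big\|_r\le C\big(\sqrt r\,|w|+r\max_i|w_i|\big).$$
By (A3), it gives
$$\|\Delta(\theta_1)-\Delta(\theta_2)\|_r\le C|\theta_1-\theta_2|\big(\sqrt{r/s}+r/s\big).$$
For $l\ge1$, the set $\Omega$ has an $A2^{-l}$-net with at most $e^{Cql}$ points. Chain along these nets from $\theta_0$, where $\Delta$ vanishes. Bound the $L^r$ norm of the largest link at level $l$ by its $L^{r+ql}$ norm. This is at most $C2^{-l}\{\sqrt{(r+ql)/s}+(r+ql)/s\}$. Since $\Delta$ is continuous, summation over $l$ proves the lemma. □

By (A3), $\|\lambda\|_\Omega\le A^2$. The case $s=1$ of Lemma 1 therefore shows that $\|\ell(y,\cdot)\|_\Omega$ has all moments and has $L^2$ norm at most $Cq$. In particular, $\lambda\in\mathcal B$.

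The next identity is an application of the envelope theorem (cf. [6]). It is analogous to the prequential decomposition of a marginal likelihood [3].

**Lemma 2.** *For $j\ge1$, the function $t\mapsto\ell(y_0,\hat\theta_{j,t})$ is nonincreasing, and*
$$(j+1)\tau_{j+1}-j\tau_j=\int_0^1G(j,t)\,dt. \tag{3}$$

**Proof.** The function
$$W(t)=\min_{\theta\in\Theta}\Big\{t\ell(y_0,\theta)+\sum_{i=1}^j\ell(y_i,\theta)\Big\}$$
is concave and Lipschitz, and $\ell(y_0,\hat\theta_{j,t})$ is a supergradient at $t$. This gives the monotonicity and the formula $W(1)-W(0)=\int_0^1\ell(y_0,\hat\theta_{j,t})\,dt$. By exchangeability, $EW(0)=j\tau_j$ and $EW(1)=(j+1)\tau_{j+1}$. □

Let $\mathcal P_k$ be the space of real polynomials
$$P(u,t)=\sum_{l=0}^kP_l(t)u^l$$
such that $\deg P_l\le l$ and $P_1$ is a multiple of $1-2t$.

**Theorem 1.** *For every model in $\mathcal M(q,A)$ and every $k\ge2$, there is $P\in\mathcal P_k$ with $P_0=0$ such that*
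$$|G(j,t)-P(1/s,t)|\le Cq\Big\{\frac{C(q+k)}s\Big\}^{(k+1)/2}\qquad\text{whenever } s=j+t\ge q+k. \tag{4}$$

**Proof.** We first express the fit as a holomorphic function of $\Delta$. By (A4), $\nabla\lambda(\theta_0)=0$, and the Hessian $J$ of $\lambda$ at $\theta_0$ has eigenvalues at least $2/A$. By Cauchy's estimates, the first three derivatives of any $h\in\mathcal B$ have operator norms at most $C\|h\|_\Omega$ on $|\theta-\theta_0|\le1/(2A)$.

Hence there are $\delta_0\in(0,1/(2A)]$ and $\delta>0$, depending only on $A$, with the following property. If $\|h\|_\Omega<\delta$, then
$$\theta\mapsto\theta-J^{-1}\nabla(\lambda+h)(\theta)$$
maps the complex ball $|\theta-\theta_0|\le\delta_0$ into itself and is a contraction with constant $1/2$. Its fixed point $\vartheta(h)$ satisfies $|\vartheta(h)-\theta_0|\le C\|h\|_\Omega$. It is holomorphic in $h$, being a uniform limit of holomorphic iterates.

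Decrease $\delta$ so that $2A\delta<\delta_0^2$. We have $\lambda(\hat\theta_{j,t})\le2\|\Delta\|_\Omega$. If $\|\Delta\|_\Omega<\delta$, then (A4) places $\hat\theta_{j,t}$ in the interior of the above ball. It is therefore a critical point and equals $\vartheta(\Delta)$. Since $\Theta$ is bounded, we obtain in all cases
$$|\hat\theta_{j,t}-\theta_0|\le C\|\Delta\|_\Omega. \tag{5}$$

Let $\sum_l\Psi_l(y;h)$ be the Taylor series of $h\mapsto\ell(y,\vartheta(h))$ at zero (see [7]). Each $\Psi_l$ is the diagonal of a bounded $l$-linear form, and
$$|\Psi_l(y;h)|\le\|\ell(y,\cdot)\|_\Omega(\|h\|_\Omega/\delta)^l.$$
It follows that
$$\Big|\ell(y_0,\hat\theta_{j,t})-\sum_{l=0}^k\Psi_l(y_0;\Delta)\Big|\le\|\ell(y_0,\cdot)\|_\Omega\Big(\frac{4\|\Delta\|_\Omega}\delta\Big)^{k+1}.$$
Indeed, if $\|\Delta\|_\Omega\le\delta/2$, we sum the tail of the series. Otherwise, we bound the $k+2$ terms on the left separately. By the Cauchy–Schwarz inequality and Lemma 1 with $r=2k+2$, the expectation of the right side is at most the right side of (4).

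Next, expand $E\Psi_l(y_0;\Delta)$ by multilinearity. The expectation of a term depends only on which arguments equal $X_0$ and on how the other arguments are grouped by equal indices. Suppose that $l_0$ arguments equal $X_0$ and that the others form $\nu$ groups. With $u=1/s$, we have $ju=1-tu$. The total coefficient of this pattern is
$$(tu)^{l_0}u^{l-l_0}\,j(j-1)\cdots(j-\nu+1)=(tu)^{l_0}u^{l-l_0-\nu}\prod_{i=0}^{\nu-1}(1-tu-iu).$$
This is a polynomial of total degree at most $l$ in $(u,tu)$. Summing and taking real parts gives (4) with $\deg P_l\le l$.

It remains to identify $P_0$ and $P_1$. Since $0\le G(j,0)\le2E\|\Delta\|_\Omega\to0$, we have $P_0=0$. Thus $G(j,t)=P_1(t)/s+O(s^{-3/2})$ for fixed $q$ and $k$. Sum (3) over $j_0\le j<2j_0$ and let $j_0\to\infty$. The left side tends to zero, and the right side tends to $(\log2)\int_0^1P_1(t)\,dt$. Hence $P_1$ is a multiple of $1-2t$. □

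### 3.2. Randomly weighted CV criterion

The construction works for any target sample size $N\in\{n,n+1,\dots,\infty\}$. Put
$$\varepsilon=\Big(\frac1{n-1}-\frac1N\Big)\Big/\Big(\frac1{n-1}+\frac1n\Big).$$
For the usual risk, $N=n$ and $\varepsilon=1/(2n-1)$.

Mixing CV and the training loss in the proportions $1-\varepsilon$ and $\varepsilon$ accounts for the term $P_1$. This is essentially the criterion CCV″ of [16]. The next lemma shows that all the remaining terms can be represented by a density bounded by one. Its interpolation nodes are modelled on the squares used in Špalek's dual polynomial [9]. We write $\{s\}$ for the fractional part of $s$.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. If $2\le k\le m$ are integers and $C_0mk^2\le n$, then there is a measurable $\rho:[m,n)\to[-1,1]$ such that, for all $P\in\mathcal P_k$,*
$$P\Big(\frac1N,0\Big)=(1-\varepsilon)P\Big(\frac1{n-1},0\Big)+\varepsilon P\Big(\frac1n,1\Big)+\frac\varepsilon n\int_m^n\rho(s)P\Big(\frac1s,\{s\}\Big)ds. \tag{6}$$
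*In particular, $\int_m^n\rho(s)\,ds=0$.*

**Proof.** All constants in this proof are absolute. Put $S=24n/C_0$, so that $S\ge24mk^2\ge24k^3$. We take $C_0$ large enough that $S<n$. Write
$$\|P\|_*=\int_m^n|P(1/s,\{s\})|\,ds.$$

Let $\Xi=\{1,4,9,\dots,k^2\}\cup\{2,3\}$. Place adjacent intervals $J_\xi$ of length $S/(8\xi)+2\xi$ downward from $S$, in increasing order of $\xi\in\Xi$. Their total length is at most $S/3+4k^3\le S/2$. The interval $\xi^{-1}J_\xi$ contains a half-open interval $I_\xi$ with integer endpoints and length $|I_\xi|\ge S/(8\xi^2)$.

For any choice of $s_\xi\in I_\xi$, the numbers $\xi s_\xi$ lie in $[S/2,S]$ and are nonincreasing in $\xi$. In particular, the $I_\xi$ are disjoint subsets of $[m,n)$. For complex $|u|\le1/S$, the Lagrange basis polynomials for the nodes $1/s_\xi$ satisfy
$$\prod_{\eta\in\Xi\setminus\{\xi\}}\Big|\frac{1-us_\eta}{1-s_\eta/s_\xi}\Big|\le\prod_{\eta\in\Xi\setminus\{\xi\}}\frac{1+1/\eta}{|1-\xi/\eta|}\le\frac C{\xi^2}. \tag{7}$$
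To see the last inequality, note first that $\sum_\eta1/\eta<5/2$. If $\xi=i^2$, Euler's product for the sine gives
$$\prod_{l\le k,\ l\ne i}|1-i^2/l^2|\ge\prod_{l\ge1,\ l\ne i}|1-i^2/l^2|=\frac12,$$
and $|1-\xi/2||1-\xi/3|\ge\xi^2/48$. If $\xi\in\{2,3\}$, the product over the squares is at least $|\sin\pi\sqrt\xi|/(\pi\sqrt\xi)>0$.

By (7),
$$\max_{|u|\le1/S}|P(u,t)|\le C\sum_{\xi\in\Xi}\xi^{-2}|P(1/s_\xi,t)|.$$
For fixed $t\in[0,1)$, average each $s_\xi$ over the $|I_\xi|$ points of $I_\xi$ with fractional part $t$. Integration over $t$ then yields
$$\int_0^1\max_{|u|\le1/S}|P(u,t)|\,dt\le\frac CS\|P\|_* .$$
Cauchy's inequality gives $\int_0^1|P_l|\le CS^{l-1}\|P\|_*$. Expanding $P_l$ in Legendre polynomials, which are bounded by one, we obtain
$$\max_{[0,1]}|P_l|\le(l+1)^2\int_0^1|P_l|\le C(l+1)^2S^{l-1}\|P\|_*. \tag{8}$$

Now consider the linear functional
$$\Lambda(P)=\frac n\varepsilon\Big\{P\Big(\frac1N,0\Big)-(1-\varepsilon)P\Big(\frac1{n-1},0\Big)-\varepsilon P\Big(\frac1n,1\Big)\Big\}.$$
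It vanishes on constants. By the choice of $\varepsilon$, it also vanishes on $(1-2t)u$. For $l\ge2$, we have $|N^{-l}-(n-1)^{-l}|\le2l\varepsilon(n-1)^{-l}$. Hence (8) gives
$$|\Lambda(P)|\le n\sum_{l=2}^k\frac{2l+2}{(n-1)^l}\max_{[0,1]}|P_l|\le C\|P\|_*\sum_{l\ge2}(l+1)^3\Big(\frac S{n-1}\Big)^{l-1}.$$
This is at most $\|P\|_*$ when $C_0$ is large. By the Hahn–Banach theorem in $L^1[m,n)$, the functional $\Lambda$ is represented by a function $\rho$ with $|\rho|\le1$. This is (6), and $P=1$ gives the last assertion. □

The function $\rho$ depends only on $n$, $N$, $m$ and $k$.

**Definition.** Let $k\ge2$ and $m=\lfloor n/(C_0k^2)\rfloor\ge k$. Independently for each $i$, draw a pair $(j,t)$ from the law with the following three parts:

- mass $1-\varepsilon$ at $(n-1,0)$;
- mass $\varepsilon m/n$ at $(m-1,1)$;
- mass $\varepsilon(1+\rho(s))\,ds/n$ at $(\lfloor s\rfloor,\{s\})$, for $s\in[m,n)$.

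Let $d^{(i)}$ give weight $t$ to $y_i$, weight one to $j$ other observations chosen at random, and weight zero to the rest. We call the resulting criterion (2) the *randomly weighted CV (RWCV) criterion*.

By Lemma 3, these masses are nonnegative and add up to one. Every fit has effective sample size $s^2/(j+t^2)\ge s\ge m$. When $N=n$, the expected number of fits that differ from leave-one-out fits is $n/(2n-1)$.

**Theorem 2.** *If $m\ge q+k$, then for every model in $\mathcal M(q,A)$,*
$$|R_{\rm KL}(N)-E[\mathrm{RWCV}]|\le Cnq\Big\{\frac{C(q+k)}m\Big\}^{(k+1)/2}. \tag{9}$$
*For $N=n$, we also have $E|\mathrm{RWCV}-\mathrm{CV}|\le C\sqrt{q/m}$. In particular:*

(i) *For fixed $q$ and $K\ge1$, the choice $k=2K+1$ makes (9) $O(n^{-K})$. For large $n$, all effective sample sizes are at least $n/(18C_0K^2)$.*

(ii) *If $n\ge C$ and $q\le cn/(\log n)^2$, a choice of $k$ depending only on $n$, $q$ and $A$ makes (9) at most $e^{-c\kappa}$.*

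**Proof.** Write $G(s)=G(\lfloor s\rfloor,\{s\})$. Summation of (3) gives
$$m\tau_m+\int_m^nG(s)\,ds=n\tau_n=nG(n-1,1).$$
Therefore
$$\frac1nE[\mathrm{RWCV}]-b_0=(1-\varepsilon)G(n-1,0)+\varepsilon G(n-1,1)+\frac\varepsilon n\int_m^n\rho(s)G(s)\,ds.$$
Subtract $G(N,0)$ and replace $G$ by the polynomial of Theorem 1. The polynomial terms cancel by (6). All sample sizes involved are at least $m$, and the absolute values of the coefficients add up to at most three. Hence (4) gives (9).

For the comparison with CV, the monotonicity in Lemma 2 gives
$$E|\ell(y_0,\hat\theta_{j,t})|\le E|\ell(y_0,\hat\theta_{j,0})|+G(j,0)-\tau_{j+1}.$$
Let $j\ge m-1$. Since $y_0$ is independent of $\hat\theta_{j,0}$, the first two terms are at most $C\sqrt{q/m}$ by (A3), (5) and Lemma 1. With $\Delta$ taken at $t=1$, the last term satisfies
$$-\tau_{j+1}=-E\min_\Theta(\lambda+\Delta)\le E\|\Delta\|_\Omega\le C\sqrt{q/m}.$$
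For $N=n$, the expected number of altered summands is at most one, and they are chosen independently of the data. The comparison follows.

Assertion (i) is immediate from (9). For (ii), take $k=\lfloor c_1\kappa\rfloor$ with $c_1>0$ small. Both $q$ and $k$ are at most $n/\kappa^2$, so $(q+k)/m\le4C_0c_1^2$. Choose $c_1$ so that $m\ge q+k$ and the expression in braces in (9) is at most $e^{-2}$. Then (9) is at most $Cn^2e^{-c_1\kappa}$. The assumptions of (ii) make $\kappa/\log n$ as large as we need. They therefore ensure that $k\ge2$ and that the bound is at most $e^{-c_1\kappa/2}$. □

## 4. Limits of bias correction by weights

The next theorem applies to every weighting rule, whatever the form of its weight vectors.

**Theorem 3.** *There are absolute constants $A_0$, $C_1$ and $n_0$ such that the following statements hold for $A\ge A_0$.*

(i) *If $n\ge n_0$ and $q\le n/(\log n)^2$, then every weighting rule satisfies*
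$$\sup_{\mathcal M(q,A)}|B|\ge e^{-C_1\kappa}.$$

(ii) *Fix $q$ and an integer $K\ge2$. There is $c_{q,K}>0$ such that, for all large $n$, every weighting rule whose effective sample sizes are almost surely at least $n\sin^2(\pi/2K)$ satisfies*
$$\sup_{\mathcal M(q,A)}|B|\ge c_{q,K}\,n^{-K}.$$

**Proof.** We perturb a normal location model in a direction that moves the bias the same way for all admissible weights. The constants $c$ and $C$ are absolute in this proof, and we may assume $q\le n$.

*Step 1: the models.* Let $y=(z,v)$, where $z\sim N_q(0,I)$ and $v$ is independent of $z$ and uniform on $(0,1)$. Let $\Theta$ be the closed unit ball. Let $F(\theta)=F_0(\sqrt{\theta'\theta})$, where $F_0\not\equiv0$ is an even entire function with real coefficients. Write $\|F\|$ for the maximum of $|F|$ on the complex ball of radius two. Put
$$H(\theta)=\tfrac12\theta'\theta+\eta F(\theta),\qquad 0\le\eta\le\eta_0=c/\|F\|.$$
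On the support of $\varphi$, define
$$f(y|\theta)=\tfrac12\varphi(y)\exp\{H(\theta)+\nabla H(\theta)'(z-\theta)\}.$$

For small $c$, Cauchy's estimates make $\eta F$ and its first two derivatives small on the complex unit ball. The integral of $f$ over the support is $\frac12\exp(\eta F+\eta^2|\nabla F|^2/2)<1$. We put the remaining mass outside the support.

The Hessian of $H$ is at least $I/2$ on $\Theta$. With $\theta_0=0$, we have
$$\lambda(\theta)=2\{H(0)-H(\theta)+\nabla H(\theta)'\theta\}\ge|\theta|^2/2.$$
Moreover, $\ell$ is entire in $\theta$ and affine in $z$, with coefficients that are Lipschitz on the complex unit ball. Hence the model belongs to $\mathcal M(q,A)$ for all $A$ above an absolute constant $A_0$.

Normalize a weight vector to $w=d/\sum_jd_j$, and put $\bar z=\sum_jw_jz_j$. The fit maximizes $H(\theta)+\nabla H(\theta)'(\bar z-\theta)$. Write $H(\theta)=H_0(|\theta|)$. The best direction for $\theta$ is that of $\bar z$. Along this direction the derivative in $r=|\theta|$ is $H_0''(r)(|\bar z|-r)$. Thus the fit is the projection $\Pi\bar z$ of $\bar z$ on $\Theta$, whatever the value of $\eta$.

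When $y_i$ is validated, put $u=\sum_jw_j^2$ and $a=w_i$. Then $1/u$ is the effective sample size, and
$$a\ge0,\qquad 1/n+(a-1/n)^2\le u\le1. \tag{10}$$
The law of $(\bar z,z_i)$ depends only on $(u,a)$. The risk corresponds to the pair $(1/n,0)$, which violates (10). Define
$$\tilde D(u,a)=E[F(\Pi\bar z)+\nabla F(\Pi\bar z)'(z_i-\Pi\bar z)].$$
If $B(\eta)$ is the bias in the model with parameter $\eta$, and $(u_i,a_i)$ is the pair belonging to $d^{(i)}$, then
$$B(\eta_0)-B(0)=2\eta_0\sum_{i=1}^nE[\tilde D(u_i,a_i)-\tilde D(1/n,0)]. \tag{11}$$

Let $D$ be defined as $\tilde D$, but without $\Pi$. Put $g(u)=EF(\sqrt u\,z)$. Since $E[z_i|\bar z]=(a/u)\bar z$ and $E[\nabla F(\bar z)'\bar z]=2ug'(u)$,
$$D(u,a)=g(u)-2(u-a)g'(u). \tag{12}$$
The functions $F$ chosen below and their derivatives have at most polynomial growth on $\mathbb R^q$, which justifies these calculations.

*Step 2: the perturbation.* For $K\ge2$, let $Q(x)=\{1-T_K(1-2x)\}/2$, where $T_K$ is the Chebyshev polynomial. Then $Q(\sin^2\alpha)=\sin^2K\alpha$. On $[0,1]$ we have $0\le Q\le1$ and $|Q'|\le K^2$. Also, $Q(\sigma)=1$ for $\sigma=\sin^2(\pi/2K)$.

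Let $\gamma$ be either $0$ or $n\tan^2(\pi/2K)$, and put
$$M=\sigma(n+\gamma),\qquad x(u)=\frac{Mu}{1+\gamma u}.$$
Then $x(1/n)=\sigma$ and $\gamma\le n$. With the second choice of $\gamma$, we have $M=\gamma$. Define $\beta_l$, $\mu_l$ and $\chi$ by
$$(M-\gamma x)\frac{Q(x)}x=\sum_l\beta_lx^l,\qquad \mu_l=E|z|^{2l}=\prod_{i=0}^{l-1}(q+2i),$$
$$\chi(r)=e^{-\gamma r^2/2}\sum_l\frac{\beta_l(Mr^2)^l}{\mu_l}.$$
Choose $F_0$ with $F_0(0)=0$ and
$$F_0'(r)=2r^{1-q}\int_0^r\chi(v)v^{q-1}dv=2r\int_0^1\chi(rv)v^{q-1}dv. \tag{13}$$
Then $F_0$ is even and entire, and the Laplacian of $F$ is $2\chi(|\theta|)$. The heat equation and a Gaussian integration give
$$g'(u)=E\chi(\sqrt u\,|z|)=(1+\gamma u)^{-q/2}\sum_l\beta_lx(u)^l.$$
Since $\{M-\gamma x(u)\}/x(u)=1/u$, we obtain
$$\omega(u):=ug'(u)=(1+\gamma u)^{-q/2}Q(x(u)).$$
Put $\omega_0=\omega(1/n)=(1+\gamma/n)^{-q/2}$. By (12),
$$D(u,a)-D(1/n,0)=\int_{1/n}^u\frac{\omega(v)}v\,dv+2\{\omega_0-\omega(u)\}+\frac{2a}u\,\omega(u).$$
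If (10) holds and $x(u)\le1$, all three terms are nonnegative.

For $1\le nv\le1+1/(4n)$, the bound on $Q'$ and the inequality $q\le n$ give
$$\omega(v)\ge e^{-1/8}\{1-\pi^2/(16n)\}\,\omega_0\ge\omega_0/2.$$
If $nu\ge1+1/(4n)$, the first of the three terms is therefore at least $\omega_0/(10n)$. Otherwise, (10) forces $a\ge1/(2n)$, and the third term is at least $\omega_0/4$. Hence
$$D(u,a)-D(1/n,0)\ge\frac{\omega_0}{10n}\qquad\text{whenever (10) holds and }x(u)\le1. \tag{14}$$

*Step 3: the size of the perturbation.* We have $T_K^{(l)}(1)=\prod_{i<l}(K^2-i^2)/(2i+1)$. Hence the coefficient of $x^l$ in $T_K(1-2x)$ is at most $(2K)^{2l}/(2l)!$ in absolute value. Since $\gamma\le M$, it follows that
$$|\beta_l|\le2MK^2(2K)^{2l}/(2l)!.$$
Also, $4K^2M\le20n$. For complex $r$, we therefore have
$$|\chi(r)|\le10n\,|e^{-\gamma r^2/2}|\sum_l\frac{(20n|r|^2)^l}{(2l)!\,\mu_l}\le10n\,|e^{-\gamma r^2/2}|\,e^{6\kappa\max(1,|r|)}. \tag{15}$$
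The second inequality comes from two bounds on the sum. From $\mu_l\ge q^l$, the sum is at most $\exp(\sqrt{20n/q}\,|r|)$. From $\mu_l\ge l!$ and $(2l)!\,l!\ge8^{-l}(3l)!$, it is at most $\exp\{(160n|r|^2)^{1/3}\}$.

*Step 4: proof of (i).* For large $n$, we have $\kappa\ge\log n$. Take
$$K=\lfloor\sqrt{n/(100\kappa)}\rfloor,\qquad \gamma=n\tan^2(\pi/2K).$$
Then $240\kappa\le\gamma\le1600\kappa$ and $\omega_0\ge e^{-q\gamma/(2n)}\ge c$. Since $M=\gamma$, we have $x(u)<1$ for every $u>0$. Thus (14) holds for all weight vectors. By (13) and (15), $\|F\|\le e^{C\kappa}$.

To control the projection, we show that
$$\sup_{r\ge1}|F_0'(r)|\le Cne^{-20\kappa}. \tag{16}$$
By (15), $|\chi(v)|\le10ne^{6\kappa}$ on $[0,1/2]$, and $|\chi(v)|\le10ne^{-96\kappa v^2}$ for $v\ge1/2$. If $q\ge40\kappa$, then (13) gives, for $r\ge1$,
$$|F_0'(r)|\le10ne^{6\kappa}2^{1-q}+20n\int_{1/2}^\infty e^{-96\kappa v^2}dv,$$
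which proves (16). If $q<40\kappa$, note that $\int_0^\infty\chi(v)v^{q-1}dv$ is proportional to $\sum_l\beta_l=(M-\gamma)Q(1)=0$. Hence, for $r\ge1$,
$$|F_0'(r)|\le2\int_1^\infty|\chi(v)|v^{q-1}dv\le20n\int_1^\infty e^{-56\kappa v^2}dv,$$
which again proves (16).

The integrands defining $D$ and $\tilde D$ differ only when $|\bar z|>1$. By (16),
$$|D-\tilde D|\le Cne^{-20\kappa}E(|\bar z|+|z_i|)\le Cn^{-18}.$$
For large $n$, (14) therefore holds for $\tilde D$ with $\omega_0/(20n)$ on the right. Now (11) gives
$$\max\{|B(0)|,|B(\eta_0)|\}\ge\frac{\eta_0\omega_0}{20}\ge\frac c{\|F\|}. \tag{17}$$
This proves (i).

*Step 5: proof of (ii).* Take $\gamma=0$. Then $\omega_0=1$, and the restriction on the effective sample size says exactly that $x(u)\le1$. Here $\beta_l=O(n)$, and $\beta_l=0$ for $l\ge K$. Thus $F$ is a linear combination of $(\theta'\theta)^l$, $1\le l\le K$, with coefficients $O(n^K)$.

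Since $u\le1/(n\sigma)$, the Gaussian tail makes $D-\tilde D$ exponentially small in $n$, uniformly in the weights. Hence (17) holds with $\|F\|=O(n^K)$. □

Theorems 2(ii) and 3(i) give the result announced in (1).

**Corollary.** *Let $A\ge A_0$. There are $c,C>0$, depending only on $A$, such that for $n\ge C$ and $q\le cn/(\log n)^2$,*
$$e^{-C\kappa}\le\inf\ \sup_{\mathcal M(q,A)}|R_{\rm KL}-E[\mathrm{WCV}]|\le e^{-c\kappa},$$
*where the infimum is over all weighting rules.*

The difference (11) is linear in the perturbation. The supremum in Theorem 3(ii) may therefore be restricted to $K+1$ models that do not depend on $n$. These are the unperturbed model and its perturbations by small fixed multiples of $(\theta'\theta)^l$, $1\le l\le K$. Neither lower bound applies to signed combinations of criteria or to data-dependent weights.

## 5. An explicit example

The constant $C_0$ obtained above is large, and we have not tried to optimize it. The first improvement on CCV, however, has a simple closed form. Put
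$$V(j,t)=\frac{j+t^2}{(j+t)^2}-\frac{2t}{j+t},\qquad \pi_n=\frac{1/(n-1)-1/n}{1/(n-1)-V(\lfloor n/9\rfloor,8/9)}=\frac1{8n}+O(n^{-2}).$$
For each $i$, use the leave-one-out fit with probability $1-\pi_n$. Otherwise, give weight $8/9$ to $y_i$, weight one to $\lfloor n/9\rfloor$ other observations, and weight zero to the rest.

**Proposition.** *For each fixed model in $\mathcal M(q,A)$, this rule has bias $O(n^{-3})$.*

**Proof.** We have $V(j,t)=(1-2t)/s+(t^2-t)/s^2$. Theorem 1 with $k=7$ therefore gives
$$G(j,t)=\alpha V(j,t)+\frac{\tilde P(t)}{s^2}+\frac{P_3(t)}{s^3}+O(s^{-4}),$$
where $\alpha$ is a constant and $\deg\tilde P\le2$.

Both sides of (3) vanish when $G$ is replaced by $V$. Comparing the terms of order $j^{-2}$ in (3), we get $\tilde P(1)+\int_0^1\tilde P=0$. Hence $\tilde P$ is a linear combination of $3t^2-2$ and $4t-3$. Both of these satisfy $81\tilde P(8/9)=-15\tilde P(0)$.

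The bias of the rule is given by
$$-B/n=(1-\pi_n)G(n-1,0)+\pi_nG(\lfloor n/9\rfloor,8/9)-G(n,0).$$
The contribution of $V$ is zero by the definition of $\pi_n$. The contribution of $\tilde P$ is
$$n^{-3}\Big[2\tilde P(0)+\tfrac18\{81\tilde P(8/9)-\tilde P(0)\}\Big]+O(n^{-4})=O(n^{-4}).$$
The remaining terms also contribute $O(n^{-4})$. □
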